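# Suprema of Convex Functions via Finite Sums in Spaces with Curvature Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the pointwise supremum of an arbitrary family of lower semicontinuous functions on a complete geodesic space with curvature bounded below in the sense of Alexandrov. The functions are assumed to be convex, or semiconvex with a common constant, along every geodesic, and $f$ is assumed to be finite somewhere. We prove that the gradient flows of the finite maxima converge to the gradient flow of $f$, and that the slope and the subdifferential of $f$ are recovered from finite weighted sums. No compactness, separability or qualification condition is required. We deduce a reduction to countable subfamilies and, for convex data on bounded spaces, a minimax theorem. For $L$-Lipschitz data, sums of $k$ terms recover the slope up to $L\sqrt{2/k}$. The results hold even in spaces where every ball contains a decreasing sequence of non-empty closed convex sets with empty intersection. Weak compactness is replaced by the uniqueness of gradient curves in an ultrapower.

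## 1 Introduction

A central problem of convex analysis is to describe the first-order behavior of a supremum $f:=\sup_{t\in T}f_t$ through the data $f_t$. In locally convex spaces, a general formula was obtained by Hantoute, López and Zălinescu [11]; see [8] for the theory and [7] for recent developments. That formula adds approximate subgradients to normal vectors and then takes convex hulls.

Hantoute and López [10, Corollary 6] found a description in which these operations are absent. For proper, convex and lower semicontinuous (lsc, for short) data and $x\in\operatorname{dom}f$,

$$
\partial f(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big(\bigcup_{g(x)\ge f(x)-\varepsilon}\partial_\varepsilon g(x)\Big),\tag{1}
$$

where $g$ runs over the finite convex combinations of the $f_t$. In reflexive Banach spaces they replaced the weak* closure by the norm closure, and deduced that every subgradient comes from a countable subfamily [10, Corollary 8 and Proposition 9]. The norm version needs a hypothesis on the space. On $c_0$, the supremum of the coordinate functionals is minimal at the origin, while all their convex combinations have norm one.

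Since (1) combines functions rather than subgradients, one can ask whether it holds in spaces without a linear structure. In non-positive curvature much of the Hilbertian machinery survives: balls are convex, there is a weak compactness theorem, and Mosco convergence is available [5, 13]. Many spaces of current interest have a *lower* curvature bound instead. Examples are the Wasserstein space $\mathcal P_2(Y)$ over a Polish geodesic space $Y$ of non-negative curvature [20], and the space of gauged measure spaces with the $L^2$-distortion (Gromov–Wasserstein) distance [21].

Two obstacles arise under a lower curvature bound. Balls need not be convex, so the minimax argument which turns a maximum into a sum cannot be localized in the usual way. More seriously, weak compactness may fail at every point and at every scale, as it does in $c_0$ (Example 2).

We prove that the passage from suprema to finite sums holds nevertheless, in every complete geodesic space with curvature bounded below. Suppose that the $f_t$ are lsc and semiconvex along all geodesics with a common constant, and that $f$ is proper. Write $\mathcal G$ for the set of their finite convex combinations and $|\partial h|$ for the descending slope of $h$. Then, for $x\in\operatorname{dom}f$,

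$$
|\partial f|(x)=\min\Big\{\liminf_{n}|\partial g_n|(x_n):\ g_n\in\mathcal G,\ x_n\to x,\ g_n(x_n)\to f(x)\Big\}.\tag{2}
$$

From (2) we derive a counterpart of (1), which in Hilbert spaces is its norm version, and a reduction to countable subfamilies. If moreover the data are convex and the space $X$ is bounded, we obtain

$$
\inf_{x\in X}\ \sup_{t\in T}f_t(x)=\sup_{g\in\mathcal G}\ \inf_{x\in X}g(x).\tag{3}
$$

The assumption that $f$ is proper cannot be removed from (3).

The main step is Theorem 7, which states that the gradient flows of the finite maxima converge to the gradient flow of $f$. Monotone convergence of gradient flows is classical in Hilbert spaces [4] and belongs to the theory of Mosco convergence in Hadamard spaces [5, 13]. The usual stability results in Wasserstein spaces rely on compactness [3, Section 11.2]. For $\mathcal P_2(H)$, with $H$ a separable Hilbert space, a suitable weak topology was constructed by Naldi and Savaré [16]. To our knowledge, Theorem 7, (2) and (3) are new under a lower curvature bound alone.

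Our proof passes to an ultrapower, where all the required limits exist, and shows by uniqueness that the relevant gradient curve never leaves the original space. Using uniqueness in an ultrapower to return to the space is a familiar device for geodesics; see [2]. The existence of gradient flows under a lower curvature bound is also an established subject [2, 14, 17–19]. We include a proof of the version that we need.

Section 2 contains the preliminary material. Section 3 treats finite families, and Section 4 contains the main results. Two technical proofs are given in the Appendix.

## 2 Notation and Preliminary Results

Throughout, $(X,d)$ is a complete geodesic metric space with at least two points, and $B(x,r)$ is a closed ball. Geodesics are minimizing and have constant speed. The letter $\gamma$ denotes a geodesic defined on $[0,1]$, of length $|\gamma|$. The letters $\alpha,\beta$ denote unit-speed geodesics.

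We assume that $X$ has *curvature at least $\kappa$* for some $\kappa\le0$. This means that, for any four distinct points, the three comparison angles at any one of them, measured in the model plane of curvature $\kappa$, add up to at most $2\pi$. A positive lower bound implies the bound $0$. We use the following standard consequences, which require no local compactness [2, 6].

Two geodesics $\alpha,\beta$ issuing from a point $x$ form an angle $\theta\in[0,\pi]$, and

$$
\lim_{s\downarrow0}s^{-2}d^2(\alpha(ps),\beta(qs))=p^2+q^2-2pq\cos\theta,\qquad p,q\ge0.\tag{4}
$$

Adjacent angles add up to $\pi$. With $K(r):=1+r\sqrt{|\kappa|}$,

$$
s\mapsto d^2(z,\alpha(s))-K(r)s^2\ \text{ is concave whenever }\alpha\text{ lies in }B(z,r).\tag{5}
$$

Finally, if $\beta$ joins $x$ to $z$ and $D:=d(x,z)$, then

$$
d^2(\alpha(s),z)\le D^2-2sD\cos\theta+K(D+s)\,s^2.\tag{6}
$$

Given $\rho\ge0$, we denote by $\Gamma_\rho(X)$ the set of proper lsc functions $h:X\to\mathbb R\cup\{+\infty\}$ such that, along every geodesic $\gamma$,

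$$
h(\gamma(s))\le(1-s)h(\gamma(0))+s\,h(\gamma(1))+\tfrac\rho2s(1-s)|\gamma|^2,\qquad 0<s<1.\tag{7}
$$

The convex case is $\rho=0$. The larger class $\Gamma^w_\rho(X)$ is defined by requiring only that any two points of $\operatorname{dom}h$ be joined by some geodesic satisfying (7). The *slope* of $h$ at $x\in\operatorname{dom}h$ is

$$
|\partial h|(x):=\limsup_{y\to x}\frac{(h(x)-h(y))^+}{d(x,y)}.
$$

Let $h\in\Gamma_\rho^w(X)$, and let $x\ne z$ be points of $\operatorname{dom}h$. By (7), some geodesic $\alpha$ from $x$ to $z$ satisfies

$$
h(\alpha(s))\le h(x)-sR(x,z),\qquad R(x,z):=\frac{h(x)-h(z)}{d(x,z)}-\frac\rho2d(x,z).\tag{8}
$$

Consequently, for $S\ge0$,

$$
|\partial h|(x)\le S\iff h(z)\ge h(x)-S\,d(x,z)-\tfrac\rho2d^2(x,z)\ \text{ for all }z\in X.\tag{9}
$$

By lower semicontinuity, $h\ge h(x)-1$ on some ball $B(x,\delta)$. Then (8) gives

$$
h(z)\ge h(x)-1-\delta^{-1}d(x,z)-\tfrac\rho2d^2(x,z)\quad\text{for all }z\in X.\tag{10}
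$$

In particular, $h$ is bounded below on bounded sets.

We use Ekeland's principle [9] in the following form. If $\Phi$ is lsc and bounded below on a complete metric space, $\Phi(x)<\infty$ and $\eta>0$, then there is a point $y$ which minimizes $\Phi+\eta\,d(y,\cdot)$ and satisfies $\Phi(y)+\eta\,d(x,y)\le\Phi(x)$.

Although balls need not be convex, they are convex to first order at their center, in the following sense.

**Lemma 1** *Let $\alpha,\beta$ issue from $x$ at an angle $\theta$, let $p,q>0$, and let $m_s$ be any midpoint of $\alpha(2ps)$ and $\beta(2qs)$. Then*

$$
\limsup_{s\downarrow0}s^{-1}d(x,m_s)\le\sqrt{p^2+q^2+2pq\cos\theta}\le p+q.
$$

*Proof* Put $a:=\alpha(2ps)$, $b:=\beta(2qs)$, $a':=\alpha(4ps)$ and $c:=\cos\theta$. All the points involved are within $O(s)$ of $x$, so (5) applies with constant $1+O(s)$.

Apply (5) with $z=a'$ along a geodesic from $a$ to $b$ through $m_s$. By (4),

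$$
\begin{aligned}
d^2(a',m_s)&\ge\tfrac12d^2(a',a)+\tfrac12d^2(a',b)-\tfrac14d^2(a,b)-o(s^2)\\
&=(9p^2+q^2-6pqc)s^2-o(s^2).
\end{aligned}
$$

Next apply (5) with $z=m_s$ along $\alpha$ between $x$ and $a'$. This gives

$$
d^2(x,m_s)\le2d^2(a,m_s)-d^2(a',m_s)+8p^2s^2+o(s^2).
$$

Since $d^2(a,m_s)=(p^2+q^2-2pqc)s^2+o(s^2)$, the result follows. ∎

**Lemma 2** *Let $h\in\Gamma_\rho^w(X)$ and $S:=|\partial h|(x)<\infty$. Let $\alpha,\beta$ issue from $x$ at an angle $\theta$, and let $A,B\in\mathbb R$ satisfy*

$$
h(\alpha(s))\le h(x)-As+o(s),\qquad h(\beta(s))\le h(x)-Bs+o(s).
$$

*Then, for every $N>1$,*

$$
B\le A\cos\theta+N(S-A)+\frac S{2N}.
$$

*Proof* Take $p:=N-\cos\theta$ and $q:=1$ in Lemma 1, choosing $m_s$ on a geodesic which satisfies (7). Then $h(m_s)\le h(x)-(pA+B)s+o(s)$. By (9) and Lemma 1,

$$
pA+B\le S\sqrt{N^2+\sin^2\theta}\le SN+\frac S{2N}.\qquad∎
$$

A *gradient curve* of $h\in\Gamma^w_\rho(X)$ is a continuous map $u:[0,\infty)\to X$ which satisfies the evolution variational inequality [3, 15]

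$$
\tfrac12d^2(u(b),z)-\tfrac12d^2(u(a),z)\le\int_a^b\Big(h(z)-h(u(s))+\tfrac\rho2d^2(u(s),z)\Big)ds\tag{11}
$$

for all $0\le a<b$ and $z\in\operatorname{dom}h$. The function $h\circ u$ is lsc, and (11) forces it to be locally integrable.

We isolate the standard doubling-of-variables argument, because it will be applied to several different functions.

**Lemma 3** *Let $D:[0,\infty)^2\to[0,\infty)$ be continuous, and let $\phi,\psi$ be locally integrable. Suppose that, for almost every $r$ (respectively, $s$) and all $a<b$,*

$$
\begin{aligned}
D(b,r)-D(a,r)&\le\int_a^b\big(\psi(r)-\phi(s)+\rho D(s,r)\big)\,ds,\\
D(s,b)-D(s,a)&\le\int_a^b\big(\phi(s)-\psi(r)+\rho D(s,r)\big)\,dr.
\end{aligned}
$$

*Then $D(s,s)\le e^{2\rho s}D(0,0)$ for all $s\ge0$.*

*Proof* The hypotheses bound the distributions $\partial_sD$ and $\partial_rD$ on $(0,\infty)^2$. Adding the bounds gives $(\partial_s+\partial_r)D\le2\rho D$. Mollify, integrate along the diagonal, and use the continuity of $D$. ∎

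The next result is proved in the Appendix.

**Proposition 4** *Let $h\in\Gamma_\rho^w(X)$. Every $x\in\operatorname{cl}(\operatorname{dom}h)$ is the starting point of a unique gradient curve $u$ of $h$. Any two gradient curves satisfy*

$$
d(u(s),v(s))\le e^{\rho s}d(u(0),v(0)).\tag{12}
$$

*If $x\in\operatorname{dom}h$ and $|\partial h|(x)<\infty$, then*

$$
d(u(s),x)\le s\,e^{\rho s}\,|\partial h|(x).\tag{13}
$$

From now on, we consider a non-empty family such that

$$
\{f_t,\ t\in T\}\subset\Gamma_\rho(X)\quad\text{and}\quad f:=\sup_{t\in T}f_t\ \text{ is proper}.\tag{14}
$$

We write $f_J:=\sup_{t\in J}f_t$ for $\emptyset\neq J\subset T$. We denote by $\mathcal T$ the set of non-empty finite subsets of $T$, directed by inclusion, and put

$$
\mathcal G:=\Big\{\sum_{t\in J}\lambda_tf_t:\ J\in\mathcal T,\ \lambda_t>0,\ \sum_{t\in J}\lambda_t=1\Big\}.
$$

All these functions belong to $\Gamma_\rho(X)$. The weights are strictly positive, so no convention on $0\cdot(+\infty)$ is needed.

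## 3 The Finite Setting

We first pass from a finite maximum to a weighted sum. Lemma 1 supplies the convexity needed for a separation argument.

**Proposition 5** *Let $J\in\mathcal T$, $y\in\operatorname{dom}f_J$ and $S:=|\partial f_J|(y)<\infty$. There are numbers $\lambda_t\ge0$, $t\in J$, with sum one, such that*

$$
\sum_{t\in J}\lambda_tf_t(z)\ge f_J(y)-S\,d(y,z)-\tfrac\rho2d^2(y,z)\quad\text{for all }z\in\operatorname{dom}f_J.\tag{15}
$$

*Proof* Let $I:=\{t\in J:f_t(y)=f_J(y)\}$. For $z\in\operatorname{dom}f_J$, define $v(z)\in\mathbb R^I$ by

$$
v_t(z):=f_t(z)-f_t(y)+S\,d(y,z)+\tfrac\rho2d^2(y,z).
$$

Let $C$ be the closure of the cone $\{p\,v(z):p\ge0,\ z\in\operatorname{dom}f_J\}+\mathbb R_+^I$.

We claim that $C$ is convex. Take $z,z'\in\operatorname{dom}f_J\setminus\{y\}$, geodesics $\gamma,\gamma'$ from $y$ to these points, and $p,q>0$. Let $m_s$ be a midpoint of $\gamma(2ps)$ and $\gamma'(2qs)$. Lemma 1 gives

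$$
d(y,m_s)\le s\big(p\,d(y,z)+q\,d(y,z')\big)+o(s).
$$

By (7), $m_s\in\operatorname{dom}f_J$ and, coordinatewise,

$$
s^{-1}v(m_s)\le p\,v(z)+q\,v(z')+o(1).
$$

Hence $p\,v(z)+q\,v(z')\in C$. As $v(y)=0$, the claim follows.

Next, $C$ does not meet the open negative orthant. Otherwise, there are $z\ne y$ and $c>0$ with $v_t(z)\le-c$ for all $t\in I$. Along a geodesic $\gamma$ from $y$ to $z$, (7) then gives

$$
f_t(\gamma(s))\le f_J(y)-s\big(S\,d(y,z)+c\big),\qquad t\in I.
$$

For small $s$ the same bound holds for $t\in J\setminus I$, because $f_t(\gamma(s))\le f_t(y)+O(s)$. This contradicts $|\partial f_J|(y)=S$.

Separation provides a probability vector $\lambda\in\mathbb R^I_+$ which is non-negative on $C$. Extending it by zero to $J$, we obtain (15). ∎

For Lipschitz data, the number of functions can be bounded independently of the space. The proof adapts the greedy selection familiar from Euclidean theorems without dimension [1]; see [12] for Banach spaces.

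**Proposition 6** *Let $J\in\mathcal T$, and assume that the $f_t$, $t\in J$, are real-valued and $L$-Lipschitz. For every $y\in X$ and $k\ge1$, there is a non-empty set $I\subset J$ with at most $k$ elements such that*

$$
f_I(y)=f_J(y),\qquad|\partial f_I|(y)\le|\partial f_J|(y)+L\sqrt{2/k}.
$$

*Proof* By continuity, we may discard the indices which are not active at $y$. For a geodesic $\alpha$ issuing from $y$, let $-a_t(\alpha)$ be the right derivative of $f_t\circ\alpha$ at $0$. By (8) and (9),

$$
S_I:=|\partial f_I|(y)=\sup_\alpha\Big(\min_{t\in I}a_t(\alpha)\Big)^+\ge S:=S_J.
$$

By (4), $|a_t(\alpha)-a_t(\beta)|\le L\sqrt{2-2\cos\theta}$ when $\alpha$ and $\beta$ form the angle $\theta$.

Suppose that $e:=S_I-S>0$. Choose $\alpha_n$ with $\min_{t\in I}a_t(\alpha_n)\to S_I$. Along a subsequence, a fixed $t'\in J$ satisfies $a_{t'}(\alpha_n)\le S$. Put $I':=I\cup\{t'\}$ and $e':=S_{I'}-S$.

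If $e'>0$, choose $\beta_n$ with $\min_{t\in I'}a_t(\beta_n)\to S_{I'}$. We may assume that the angle between $\alpha_n$ and $\beta_n$ tends to some $\theta$. The Lipschitz estimate for $a_{t'}$ gives

$$
\cos\theta\le1-\frac{e'^2}{2L^2}.
$$

Apply Lemma 2 to $f_I$, let $n\to\infty$, and then let $N\to\infty$. We get $S_{I'}\le S_I\cos\theta$, and so $0<e'\le e\cos\theta$. Therefore $e'^2\le e^2\cos\theta\le e^2\big(1-e'^2/(2L^2)\big)$, that is,

$$
\frac1{e'^2}\ge\frac1{e^2}+\frac1{2L^2}.
$$

Start from a singleton, for which $e\le L$. Repeat this step $k-1$ times, or until the excess vanishes. ∎

## 4 Arbitrary Families

The following theorem takes the place of weak compactness.

**Theorem 7** *Assume (14), and let $x\in\operatorname{cl}(\operatorname{dom}f)$. For $J\in\mathcal T$, let $u_J$ be the gradient curve of $f_J$ starting at $x$. Then the net $(u_J)_{J\in\mathcal T}$ converges, uniformly on bounded intervals, to the gradient curve of $f$ starting at $x$.*

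*Proof* By (12), we may assume that $x\in\operatorname{dom}f$. In the first three steps we consider a sequence $h_1\le h_2\le\cdots$ in $\Gamma_\rho(X)$ whose supremum $h$ is finite at $x$.

*Step 1: a limit function on the ultrapower.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. In Steps 1–3, $\lim_n$ denotes the limit along $\mathcal U$, and "for most $n$" means "for all $n$ in a member of $\mathcal U$".

Let $M$ be the ultrapower of $X$: the set of bounded sequences in $X$, with distance $\lim_nd(y_n,z_n)$, where sequences at distance zero are identified. The space $M$ is complete and geodesic, and contains $X$ as a closed subspace [2]. The four-point condition passes to limits, so $M$ has curvature at least $\kappa$.

For $y\in X$, put $h_k^\circ(y):=\inf_{B(y,1/k)}h_k$. For $y=[y_n]\in M$, define

$$
F(y):=\sup_k\ \lim_nh_k^\circ(y_n).
$$

We have $h_{2k}^\circ(y')\ge h_k^\circ(y)$ whenever $d(y,y')\le1/(2k)$. Hence $F$ is well defined and lsc. By (10) for $h_1$, it does not take the value $-\infty$. The lower semicontinuity and monotonicity of the $h_k$ give $F=h$ on $X$. Moreover, every representative of $y$ satisfies

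$$
F(y)\le\sup_k\ \lim_nh_k(y_n).\tag{16}
$$

We shall use the following diagonal principle.

**(D)** *Let $z^j=[z_n^j]\in M$ and $r_j\ge0$ for $j\ge1$, and let $c\in\mathbb R$. Suppose that, for each $k$ and for most $n$, there is $w\in X$ such that*

$$
h_k(w)\le c+1/k,\qquad|d(w,z_n^j)-r_j|\le1/k\quad(j\le k).\tag{17}
$$

*Then there is a bounded sequence $(w_n)$ with $\sup_k\lim_nh_k(w_n)\le c$ and $d([w_n],z^j)=r_j$ for all $j$.*

To prove (D), let $k(n)$ be the largest $k\le n$ for which (17) has a solution, and let $w_n$ be such a solution. If there is no such $k$, put $k(n):=0$ and $w_n:=x$. The sequence $(w_n)$ is bounded by the condition for $j=1$, and $\lim_nk(n)=\infty$. The conclusion follows because the $h_k$ increase.

Applying (D) with $z^j=y$, $r_j=0$ and $c=F(y)$, we see that every $y\in\operatorname{dom}F$ has a representative for which equality holds in (16). We call such a representative *exact*. Join exact representatives of two points termwise by geodesics. By (16), $F$ satisfies (7) along the resulting geodesic of $M$. Thus $F\in\Gamma_\rho^w(M)$, and Proposition 4 provides a gradient curve $u:[0,\infty)\to M$ of $F$ with $u(0)=x$.

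*Step 2: the curve $u$ stays in $X$.* For every $s$, choose a representative $(y_n(s))_n$ of $u(s)$, exact whenever $F(u(s))<\infty$. We compare two copies of the curve by means of the iterated limit

$$
D(s,r):=\lim_n\lim_m\tfrac12d^2(y_n(s),y_m(r)).
$$

The function $D$ is continuous, because $u$ is, and $D(0,0)=0$. Let $(q_j)$ enumerate the non-negative rationals.

Fix $r$ with $F(u(r))<\infty$. We apply (D) with

$$
z^j_n:=y_n(q_j),\qquad r_j:=\sqrt{2D(q_j,r)},\qquad c:=F(u(r)).
$$

Given $k$, for most $n$ it is true that, for most $m$, the point $w=y_m(r)$ solves (17). Using continuity to pass from rational to real times, we obtain $z\in M$ such that

$$
F(z)\le F(u(r)),\qquad\tfrac12d^2(u(s),z)=D(s,r)\quad\text{for all }s.\tag{18}
$$

Now fix $s$ with $F(u(s))<\infty$. We apply (D), with $m$ as the running index, to

$$
z^j_m:=y_m(q_j),\qquad r_j:=\sqrt{2D(s,q_j)},\qquad c:=F(u(s)).
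$$

Given $k$, choose one index $n$ such that

$$
h_k(y_n(s))\le c+1/k,\qquad\big|\lim_md(y_n(s),y_m(q_j))-r_j\big|<1/k\quad(j\le k).
$$

Then $w=y_n(s)$ solves (17) for most $m$. We obtain $z'\in M$ such that

$$
F(z')\le F(u(s)),\qquad\tfrac12d^2(z',u(r))=D(s,r)\quad\text{for all }r.\tag{19}
$$

Test the inequality (11) for $F$ and $u$ at the points $z$ and $z'$. By (18) and (19), this gives the two hypotheses of Lemma 3, with $\phi=\psi=F\circ u$. Hence $D(s,s)=0$ for all $s$.

In other words, $\lim_nd(y_n(s),u(s))=0$ in $M$. The points $y_n(s)$ belong to the closed subspace $X$, so $u(s)\in X$. Since $F=h$ on $X$, the curve $u$ is the gradient curve of $h$ starting at $x$. In particular, it does not depend on $\mathcal U$.

*Step 3: convergence for sequences.* Let $u_n$ be the gradient curve of $h_n$ starting at $x$. By (10),

$$
h_n(x)-h_n(y)\le h(x)-h_1(y)\le C(1+d^2(x,y)),
$$

with $C$ independent of $n$ and $y$. Taking $z=x$ in (11) and using Gronwall's inequality, we get $d^2(u_n(\delta),x)\le e^{C'\delta}-1$, with $C'$ independent of $n$ and $\delta$. By (12), applied to $u_n(\cdot+\delta)$ and $u_n$, the curves $u_n$ are equicontinuous on bounded intervals. Thus $v(r):=[u_n(r)]$ is a continuous curve in $M$.

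We claim that

$$
\lim_n\int_a^bh_n(u_n(r))\,dr\ge\int_a^bF(v(r))\,dr.\tag{20}
$$

Let $\chi$ be a continuous function with $\chi<F\circ v$ on $[a,b]$. Suppose that, for most $n$, some $r_n\in[a,b]$ satisfies $h_n(u_n(r_n))<\chi(r_n)$. Put $r:=\lim_nr_n$. By equicontinuity, $(u_n(r_n))_n$ represents $v(r)$, and (16) yields the contradiction $F(v(r))\le\chi(r)$. Hence $h_n\circ u_n\ge\chi$ on $[a,b]$ for most $n$. The lsc function $F\circ v$ is an increasing limit of such functions $\chi$, so (20) follows.

Passing to the limit in (11), we find that $v$ satisfies (11) for $F$ at every test point of $X\cap\operatorname{dom}F$. By Step 2, these test points include $u(s)$ for almost every $s$. On the other hand, $u$ satisfies (11) at every point of $\operatorname{dom}F$, and so at $v(r)$ for almost every $r$. Lemma 3, applied to $\frac12d^2(u(s),v(r))$, gives $u=v$.

As $\mathcal U$ is arbitrary, $u_n(s)\to u(s)$ in the ordinary sense. Equicontinuity makes the convergence uniform on bounded intervals.

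*Step 4: arbitrary families.* If the net $(u_J)$ were not uniformly Cauchy on some bounded interval, it would fail to be so along an increasing sequence in $\mathcal T$. This contradicts Step 3. Hence $(u_J)$ converges locally uniformly to a curve $u$.

Fix $J_0\in\mathcal T$ and $z\in\operatorname{dom}f$. For $J\supset J_0$ we have $f_{J_0}\le f_J\le f$. Choose a sequence of such sets along which $u_J\to u$. Fatou's lemma gives

$$
\tfrac12d^2(u(b),z)-\tfrac12d^2(u(a),z)\le\int_a^b\Big(f(z)-f_{J_0}(u(s))+\tfrac\rho2d^2(u(s),z)\Big)ds.
$$

The functions $f_{J_0}\circ u$ form an upward directed family of lsc functions on the second countable space $[a,b]$. An increasing sequence of them therefore converges to $f\circ u$. By monotone convergence, $u$ is the gradient curve of $f$. ∎

We can now prove the formula announced in the Introduction.

**Theorem 8** *Assume (14), and let $x\in\operatorname{dom}f$. Then*

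$$
|\partial f|(x)=\min\Big\{\liminf_n|\partial g_n|(x_n):\ g_n\in\mathcal G,\ x_n\to x,\ g_n(x_n)\to f(x)\Big\}.
$$

*If all the $f_t$ are real-valued and $L$-Lipschitz, then for each $k\ge1$ there are sums $g_n\in\mathcal G$ with at most $k$ terms, and points $x_n\to x$, such that $g_n(x_n)\to f(x)$ and*

$$
\limsup_n|\partial g_n|(x_n)\le|\partial f|(x)+L\sqrt{2/k}.\tag{21}
$$

*Proof* For any admissible sequences $(g_n)$ and $(x_n)$, (9) gives

$$
f(z)\ge g_n(z)\ge g_n(x_n)-|\partial g_n|(x_n)\,d(x_n,z)-\tfrac\rho2d^2(x_n,z)
$$

whenever the slope on the right is finite. Passing to the limit, we obtain $|\partial f|(x)\le\liminf_n|\partial g_n|(x_n)$. Admissible sequences always exist, with $x_n=x$. So it remains to produce an optimal one when $S:=|\partial f|(x)<\infty$.

We first show that, for every $\eta>0$, there is $J\in\mathcal T$ such that

$$
f_J(z)\ge f(x)-S\,d(x,z)-\tfrac\rho2d^2(x,z)-3\eta\quad\text{for all }z\in B(x,1).\tag{22}
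$$

Choose $t_0\in T$ and $\delta\in(0,1)$ such that $f_{t_0}\ge f(x)-\eta$ on $B(x,\delta)$ and $2\rho\delta\le\eta$. Choose $b>0$ with $Sbe^{\rho b}<\delta$ and $Se^{\rho b}<S+\eta$. By (13) and Theorem 7, some $J\in\mathcal T$ containing $t_0$ satisfies

$$
u_J([0,b])\subset B(x,\delta),\qquad d(u_J(b),x)\le(S+\eta)b.
$$

Let $z\in\operatorname{dom}f_J$ with $D:=d(x,z)\le1$. Then (11) yields

$$
-(S+\eta)bD\le\tfrac12d^2(u_J(b),z)-\tfrac12D^2\le b\Big(f_J(z)-f(x)+\eta+\tfrac\rho2(D+\delta)^2\Big),
$$

which implies (22).

Since $f_J(x)\le f(x)$, (22) and Lemma 13 in the Appendix provide $J_n\in\mathcal T$ and $y_n\to x$ such that

$$
f_{J_n}(y_n)\to f(x),\qquad S_n:=|\partial f_{J_n}|(y_n)<\infty,\qquad\limsup_nS_n\le S.\tag{23}
$$

Fix $n$, and take the weights $\lambda_t$ given by Proposition 5 for $J_n$ and $y_n$. For $0<\sigma<1$, put

$$
g^\sigma:=\sum_{t\in J_n}\Big((1-\sigma)\lambda_t+\frac\sigma{|J_n|}\Big)f_t\in\mathcal G.
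$$

This function equals $+\infty$ outside $\operatorname{dom}f_{J_n}$, and $g^\sigma(y_n)\le f_{J_n}(y_n)$. By (15) and (10), there is a constant $C_n$ such that

$$
g^\sigma\ge f_{J_n}(y_n)-S_n\,d(y_n,\cdot)-\tfrac\rho2d^2(y_n,\cdot)-C_n\sigma\quad\text{on }B(y_n,1).
$$

For $\sigma$ small enough, Lemma 13 applied to $g_n:=g^\sigma$ gives a point $x_n$ with

$$
d(x_n,y_n)\le1/n,\qquad|g_n(x_n)-f_{J_n}(y_n)|\le1/n,\qquad|\partial g_n|(x_n)\le S_n+1/n.
$$

Together with (23), this proves the formula. To obtain (21), replace $J_n$ by the subset given by Proposition 6 before applying Proposition 5. ∎

**Remark 1** The error in (21) is optimal up to the factor $\sqrt2$. On $\ell_2$, the supremum of the functions $y\mapsto Ly_n$ has slope zero at the origin. Every convex combination of $k$ of them has slope at least $L/\sqrt k$ everywhere.

To state the counterpart of (1), we need a substitute for linear functionals. A *covector* at $x$ is a real function $\ell$ on the geodesics $\gamma$ issuing from $x$, with the following two properties.

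- It is homogeneous: $\ell(\gamma(s\,\cdot))=s\,\ell(\gamma)$ for $0\le s\le1$.
- For every $\delta>0$, there are $r>0$, $\sigma\ge0$ and a continuous function $\varphi:X\to\mathbb R$, with $-\varphi\in\Gamma_\sigma(X)$, such that

$$
|\varphi(\gamma(1))-\varphi(x)-\ell(\gamma)|\le\delta|\gamma|\quad\text{whenever }|\gamma|\le r.\tag{24}
$$

**Example 1** (a) Let $\alpha:[-a,a]\to X$ be a geodesic with $\alpha(0)=x$. Put $\ell(\gamma):=|\gamma|\cos\theta$, where $\theta$ is the angle between $\gamma$ and $\alpha|_{[0,a]}$. Since adjacent angles add up to $\pi$, (6) gives

$$
d(\alpha(\pm a),\gamma(1))\le a\mp\ell(\gamma)+O(|\gamma|^2).
$$

The two distances add up to at least $2a$, so both estimates are equalities up to $O(|\gamma|^2)$. Hence (24) holds for a positive multiple $\varphi$ of $\sqrt{1+d^2(\alpha(-a),\cdot)}$, which is semiconcave on $X$ by (5). Thus $\ell$ and its non-negative multiples are covectors. In particular, every tangent vector of a Hilbert space or of a Riemannian manifold in our class defines a covector.

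(b) Let $X=\mathcal P_2(H)$, with $H$ a separable Hilbert space. Each geodesic $\gamma$ issuing from $\mu$ is induced by an optimal plan $\pi$ [3, Theorem 7.2.2]. Let $\xi$ belong to the tangent space at $\mu$, that is, to the $L^2(\mu;H)$-closure of the gradients of smooth cylindrical functions $V$. Then

$$
\ell(\gamma):=\int\langle\xi(a),b-a\rangle\,d\pi(a,b)
$$

is a covector. Indeed, $\varphi(\nu):=\int V\,d\nu$ is continuous and semiconcave, and the left-hand side of (24) is at most $\|\xi-\nabla V\|_{L^2(\mu)}|\gamma|+O(|\gamma|^2)$.

For $h\in\Gamma_\rho(X)$, $x\in\operatorname{dom}h$ and $\varepsilon\ge0$, let $\widehat\partial_\varepsilon h(x)$ be the set of covectors $\ell$ at $x$ such that

$$
h(\gamma(1))\ge h(x)+\ell(\gamma)-\tfrac\rho2|\gamma|^2-\varepsilon(1+|\gamma|)
$$

for every geodesic $\gamma$ issuing from $x$. We write $\partial h(x):=\widehat\partial_0h(x)$.

In a Hilbert space, with $\rho=0$, the sum rule shows that the continuous linear functionals in $\widehat\partial_\varepsilon h(x)$ form the set $\partial_\varepsilon h(x)+\varepsilon B_{X^*}$. So the term $\varepsilon|\gamma|$ plays the role of the norm closure in (1).

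**Theorem 9** *Assume (14). For every $x\in\operatorname{dom}f$,*

$$
\partial f(x)=\bigcap_{\varepsilon>0}\ \bigcup_{g\in\mathcal G,\ g(x)\ge f(x)-\varepsilon}\widehat\partial_\varepsilon g(x).\tag{25}
$$

*Proof* The inclusion "$\supset$" follows from $g\le f$ by letting $\varepsilon\downarrow0$.

Conversely, take $\ell\in\partial f(x)$ and $\varepsilon>0$. Choose $\varphi,\sigma,r$ as in (24) for $\delta:=\varepsilon/4$, decreasing $r$ so that $(\rho+\sigma)r\le2\delta$. Then $|\partial(f-\varphi)|(x)\le\delta$.

Apply Theorem 8 to the family $\{f_t-\varphi\}\subset\Gamma_{\rho+\sigma}(X)$, and use (9) at the resulting points $x_n$. We obtain $g_n\in\mathcal G$ and positive numbers $\eta_n\to0$ such that, on $B(x,r)$,

$$
g_n-\varphi\ge f(x)-\varphi(x)-\delta\,d(x,\cdot)-\tfrac{\rho+\sigma}2d^2(x,\cdot)-\eta_n.
$$

By (24),

$$
g_n(\gamma(1))\ge f(x)+\ell(\gamma)-3\delta|\gamma|-\eta_n\quad\text{whenever }|\gamma|\le r.\tag{26}
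$$

In particular, $f(x)-\eta_n\le g_n(x)\le f(x)$.

If $|\gamma|>r$, apply (26) to $\gamma(s\,\cdot)$ with $s:=r/|\gamma|$, and bound $g_n(\gamma(s))$ from above by (7). After division by $s$,

$$
g_n(\gamma(1))\ge f(x)+\ell(\gamma)-\tfrac\rho2|\gamma|^2-(3\delta+\eta_n/r)|\gamma|.
$$

Hence, for large $n$, we have $\ell\in\widehat\partial_\varepsilon g_n(x)$ and $g_n(x)\ge f(x)-\varepsilon$. ∎

The next result is the reduction to countable subfamilies. The space $X$ need not be separable.

**Corollary 10** *Assume (14), let $x\in\operatorname{dom}f$, and put*

$$
\mathcal T_c(x):=\{J\subset T:\ J\text{ non-empty and countable},\ f_J(x)=f(x)\}.
$$

*Then*

$$
\partial f(x)=\bigcup_{J\in\mathcal T_c(x)}\partial f_J(x).
$$

*Moreover, there is $J\in\mathcal T_c(x)$ such that $f_J$ and $f$ have the same slope at $x$ and the same gradient curve starting at $x$.*

*Proof* Given $\ell\in\partial f(x)$, collect the indices of the sums provided by (25) for $\varepsilon=1/n$, $n\ge1$. They form a set $J\in\mathcal T_c(x)$ with $\ell\in\partial f_J(x)$. The opposite inclusion is clear.

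By Theorem 7, there are sets $I_n\in\mathcal T$ such that, for every finite $I\supset I_n$, the curve $u_I$ is within $1/n$ of the gradient curve of $f$ on $[0,n]$. Choose $J\in\mathcal T_c(x)$ containing all the $I_n$ and all the indices of an optimal sequence in Theorem 8. Theorems 7 and 8, applied to this subfamily, show that the gradient curves agree and that $|\partial f_J|(x)\le|\partial f|(x)$. The reverse inequality holds because $f_J\le f$, with equality at $x$. ∎

For convex data, the local formula has global consequences.

**Corollary 11** *Assume (14) with $\rho=0$. For every $x_0\in X$,*

$$
\inf_Xf=\lim_{r\to\infty}\ \sup_{g\in\mathcal G}\ \inf_{B(x_0,r)}g.
$$

*In particular, the minimax equality (3) holds if $X$ is bounded.*

*Proof* The limit exists by monotonicity, and it is at most $\inf f$ because $g\le f$. For the reverse inequality, we may assume that $\inf f>-\infty$.

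Fix $r,\varepsilon,\delta>0$ and a point $y$ with $f(y)\le\inf f+\varepsilon$. Ekeland's principle gives $x\in\operatorname{dom}f$ with $|\partial f|(x)\le\delta$ and $\delta\,d(x,y)\le\varepsilon$. By Theorem 8 and (9),

$$
\sup_{g\in\mathcal G}\ \inf_{B(x_0,r)}g\ge f(x)-\delta\big(d(x,x_0)+r\big)\ge\inf f-\varepsilon-\delta\big(d(y,x_0)+r\big).
$$

Let $\delta\downarrow0$, and then $\varepsilon\downarrow0$. ∎

**Corollary 12** *Let $f_0$ and $f_t$, $t\in T$, belong to $\Gamma_0(X)$, and let $x\in\operatorname{dom}f_0$ satisfy $f_t(x)\le0$ for all $t\in T$. Then $x$ minimizes $f_0$ under these constraints if and only if there are points $x_n\to x$ and functions*

$$
\Lambda_n=f_0+\sum_{t\in J_n}\mu_{n,t}f_t\qquad(J_n\subset T\text{ finite, possibly empty},\ \mu_{n,t}>0)
$$

*such that $\Lambda_n(x_n)\to f_0(x)$ and $|\partial\Lambda_n|(x_n)\to0$.*

*Proof* Consider the family formed by $f_0$ and the functions $f_0+mf_t$, for $t\in T$ and integers $m\ge1$. Its supremum equals $f_0$ on the feasible set and $+\infty$ elsewhere. Its finite convex combinations are exactly the functions of the displayed form. By (9), $x$ is optimal if and only if this supremum has slope zero at $x$. Apply Theorem 8. ∎

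The last example shows that the weak compactness used in reflexive spaces has no counterpart in our class of spaces.

**Example 2** Let $O:=\{y\in\ell_2:\|y\|=1,\ y_j\ge0\text{ for all }j\}$, with the angular metric. It is bounded, complete, uniquely geodesic and non-negatively curved. The sets

$$
C_n:=\{y\in O:\ y_1=\dots=y_n=0\}
$$

are non-empty, closed, convex and decreasing, and their intersection is empty. For their indicator functions, the left-hand side of (3) is $+\infty$ and the right-hand side is $0$. Thus the properness of $f$ is needed in Corollary 11.

Now let $X:=O^{\mathbb N}$, with

$$
d^2(y,z):=\sum_{k\ge1}4^{-k}d_O^2(y^k,z^k).
$$

This space is again bounded, complete, geodesic and non-negatively curved. Given any ball, fix all the coordinates of its center except the $k$-th, for a large $k$, and let that coordinate range over $C_n$. We obtain a decreasing sequence of non-empty closed convex subsets of the ball with empty intersection. Hence no ball of positive radius is compact in a topology for which the closed convex sets remain closed. Theorems 7–9 nevertheless hold in $X$.

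## 5 Concluding Remarks

We have shown that the reduction of a proper supremum to finite weighted sums, and to countable subfamilies, holds in every complete geodesic space with curvature bounded below. In reflexive Banach spaces, the required limit points come from weak compactness. Here they are constructed in an ultrapower, and the uniqueness of gradient curves shows that they belong to the original space. This also explains the role of properness: the argument needs a point of $X$ from which the limiting curve can start.

The proofs of Theorems 7–9 use the curvature bound only through (4), Lemma 1, and the validity of Proposition 4 in $X$ and in its ultrapowers. Two restrictions should be kept in mind. A Banach space with curvature bounded below is a Hilbert space, so our results do not contain those of [10] for other linear spaces. Also, Wasserstein spaces over negatively curved bases have no lower curvature bound, and they are not covered.

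## Appendix

The following Brøndsted–Rockafellar type lemma was used in the proof of Theorem 8.

**Lemma 13** *Let $h:X\to\mathbb R\cup\{+\infty\}$ be lsc, $c\in\mathbb R$, $S\ge0$ and $0<\varepsilon<1$. Assume that $h(x)\le c$ and*

$$
h\ge c-S\,d(x,\cdot)-\tfrac\rho2d^2(x,\cdot)-\varepsilon^2\quad\text{on }B(x,1).
$$

*Then there is $y\in B(x,\varepsilon)$ such that*

$$
|h(y)-c|\le(S+\rho+1)\varepsilon,\qquad|\partial h|(y)\le S+(\rho+1)\varepsilon.
$$

*Proof* Apply Ekeland's principle on $B(x,1)$ to $\Phi:=h+S\,d(x,\cdot)+\frac\rho2d^2(x,\cdot)$, with $\eta=\varepsilon$. Since $\Phi(x)\le c\le\inf\Phi+\varepsilon^2$, the resulting point $y$ satisfies $d(x,y)\le\varepsilon$ and $h(y)\le c$. The lower bound on $h(y)$ follows from the hypothesis. As $d(x,y)<1$, the point $y$ is a local minimizer of $\Phi+\varepsilon\,d(y,\cdot)$ in $X$. Hence $|\partial h|(y)\le S+\rho\,d(x,y)+\varepsilon$. ∎

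The next proof uses the Ekeland relaxation of the implicit Euler scheme, due to Muratori and Savaré [15]. The control of the scheme through angles is in the spirit of Savaré [19].

*Proof of Proposition 4* Inequality (12), and with it uniqueness, follows from Lemma 3 applied to $\frac12d^2(u(s),v(r))$.

*The scheme.* Assume first that $x_0:=x\in\operatorname{dom}h$ has finite slope. Let $0<\tau<1$ with $\rho\tau\le1/2$. Given $x_k$, the function

$$
\Phi:=h+\frac1{2\tau}d^2(x_k,\cdot)
$$

is bounded below by (10). Let $x_{k+1}$ be the point given by Ekeland's principle, started at $x_k$ with $\eta=\tau^2$. Put

$$
w_k:=d(x_k,x_{k+1})/\tau,\qquad S_k:=|\partial h|(x_k),\qquad A_k:=(1-\rho\tau)w_k-\tau^2.
$$

The properties of $x_{k+1}$ give $h(x_{k+1})\le h(x_k)$ and

$$
S_{k+1}\le w_k+\tau^2.\tag{27}
$$

If $w_k>0$, test the minimality of $x_{k+1}$ along a geodesic from $x_{k+1}$ to $x_k$ satisfying (7), and let the parameter tend to zero. This yields

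$$
h(x_k)-h(x_{k+1})\ge\tau w_k\big(w_k-\tfrac\rho2\tau w_k-\tau^2\big),
$$

that is, $R(x_k,x_{k+1})\ge A_k$. Therefore

$$
A_k\le S_k,\tag{28}
$$

and this is also true when $w_k=0$.

Fix a time horizon $H$ and consider the indices with $k\tau\le H$. The constants below may depend on $H$, $S_0$, $\rho$ and $\kappa$, but not on $k$ or $\tau$. From (27), (28) and (9),

$$
\begin{gathered}
S_k,\ w_k\le S_0e^{\rho H}+O(\tau),\qquad S_{k+1}\le S_k+O(\tau),\\
0\le h(x_k)-h(x_{k+1})\le O(\tau).
\end{gathered}\tag{29}
$$

*The discrete inequality.* Put

$$
e_k:=\tau^{-1/2}(S_k-S_{k+1})+C\sqrt\tau,
$$

where $C\ge1$ is a sufficiently large constant. By (29), $e_k\ge0$. By telescoping, $\sum_k\tau e_k=O(\sqrt\tau)$.

Let $z\in\operatorname{dom}h$ and $D:=d(x_k,z)$. Suppose that $D>0$ and $w_k>0$. Let $\theta$ be the angle between geodesics from $x_k$ to $x_{k+1}$ and from $x_k$ to $z$, both chosen as in (8). Apply Lemma 2 with $A=A_k$, $B=R(x_k,z)$ and $N=\tau^{-1/2}$. Since $|A_k-w_k|=O(\tau)$ and $A_k\ge S_{k+1}-O(\tau)$, we get

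$$
R(x_k,z)\le w_k\cos\theta+e_k.
$$

Together with (6), this gives

$$
\begin{aligned}
\tfrac12d^2(x_{k+1},z)-\tfrac12D^2\le{}&\tau\big(h(z)-h(x_k)+\tfrac\rho2D^2\big)\\
&+\tau De_k+\tfrac12K(D+\tau w_k)\,\tau^2w_k^2.
\end{aligned}\tag{30}
$$

If $D=0$, (30) holds because $K\ge1$. If $w_k=0<D$, it holds because $R(x_k,z)\le S_k=S_{k+1}\le\tau^2\le e_k$.

Define $u_\tau(s):=x_{\lfloor s/\tau\rfloor}$. Summing (30), we see that $u_\tau$ satisfies (11) on $[0,H]$ with an error $O(\sqrt\tau)$. The error is uniform for $z$ in any bounded set on which $|h|$ is bounded.

*Convergence.* Take two sequences $\tau_n,\tau_n'\to0$. By (29), the increments of $u_\tau$ and of $h\circ u_\tau$ between times $s,s'\le H$ are $O(|s-s'|+\tau)$. By the Arzelà–Ascoli argument, the real functions

$$
\tfrac12d^2\big(u_{\tau_n}(s),u_{\tau_n'}(r)\big),\qquad h(u_{\tau_n}(s)),\qquad h(u_{\tau_n'}(r))
$$

converge locally uniformly, along a subsequence, to continuous limits. These limits satisfy the hypotheses of Lemma 3, and the first one vanishes at $(0,0)$. Hence it vanishes on the diagonal.

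It follows that $(u_\tau)$ is locally uniformly Cauchy as $\tau\downarrow0$. Its limit $u$ is continuous and satisfies (13), by (29). It satisfies (11) by lower semicontinuity and Fatou's lemma.

*General starting points.* For any $x_0\in\operatorname{dom}h$, one step of the scheme produces a point $x_1$ of finite slope with

$$
h(x_1)+\frac1{2\tau}d^2(x_0,x_1)\le h(x_0).
$$

By (10), $x_1\to x_0$ as $\tau\downarrow0$. So the points of finite slope are dense in $\operatorname{cl}(\operatorname{dom}h)$. If a sequence of such points converges to $x$, their gradient curves converge locally uniformly by (12). By (10) and Fatou's lemma, the limit is a gradient curve starting at $x$. ∎
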